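# Undercover Boolean Matrix Factorization with k Rank-One Calls: A Parameterized Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-undercover of an $m\times n$ Boolean matrix $X$ is a Boolean product of inner dimension $k$ that covers no 0 of $X$. Let $\mathrm{opt}$ be the largest number of 1's it can cover. Avellaneda and Villemaire showed that $k$ calls to an exact rank-one solver yield a $(1-\frac1e)$-approximation. We obtain a $(1-\varepsilon)$-approximation from the same number of calls. On a complete matrix, the remaining work is deterministic and takes time $(k/\varepsilon)^{O(ck)}(\log mn)^{O(c)}mn$, where $c$ is the size of the largest submatrix that is the complement of a permutation matrix. With missing entries, the bound also depends on their number. If up to $\varepsilon\cdot\mathrm{opt}$ zeros may be covered, the remaining work is polynomial on all complete matrices for fixed $k$ and $\varepsilon$. Conversely, unless P = NP, polynomial time with free rank-one calls cannot achieve $1-\frac1e+\eta$ for any $\eta>0$. This holds on complete matrices with $c=O_\eta(1)$, and on matrices with missing entries for $k=O_\eta(1)$.

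## 1 Introduction

In undercover Boolean Matrix Factorization (BMF), one is given an $m\times n$ Boolean matrix $X$ and an integer $k$. The task is to find $m\times k$ and $k\times n$ matrices whose Boolean product covers as many 1's of $X$ as possible and none of its 0's. The one-sided requirement arises, for example, in role mining (Vaidya, Atluri, and Guo 2007), where a covered 0 grants a permission that should not exist.

Most algorithms build the product one rank-one block at a time, using tiles (Geerts, Goethals, and Mielikäinen 2004) or formal concepts (Belohlavek and Trnecka 2015). Finding even one best block is NP-hard (Peeters 2003), but Avellaneda and Villemaire (2022) showed that MaxSAT solvers do it quickly in practice. Their Theorem 4 states that their algorithm OptiBlock has ratio $1-(1-\frac1k)^k$, which decreases to $1-\frac1e$. This guarantee comes from the first $k$ solver calls, which carry out the greedy algorithm for Maximum Coverage.

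For general set systems, $1-\frac1e$ is optimal unless P = NP (Feige 1998). For systems of VC-dimension $d$ and size $N$, Badanidiyuru, Kleinberg, and Lee (2012) gave a parameterized approximation scheme. Its running time was recently reduced to $2^{\tilde O(dk/\varepsilon)}N^{O(1)}$ (Bhore, Chan, and Manurangsi 2026; Kundu et al. 2026). The factor $1/\varepsilon$ in the exponent can be avoided under stronger assumptions, namely biclique-freeness (Jain et al. 2023) or bounded semi-ladder index (Kundu et al. 2026). The maximal blocks of a matrix form a system with $d=O(c)$, where $c$ is the parameter of Definition 2. However, these bounds concern explicitly listed sets, and for fixed $c$ there can be $n^{\Omega(c)}$ maximal blocks. Approximation schemes also exist for unrestricted BMF of fixed rank (Fomin et al. 2018). Their accuracy is relative to the reconstruction error, which can be much larger than the number of covered 1's.

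This paper shows that $k$ calls suffice for the ratio $1-\varepsilon$, at an additional cost exponential in $ck$ (Theorem 1). For a complete matrix, our algorithm finds only $(k/\varepsilon)^{O(c)}$ candidate blocks, and these contain a nearly optimal solution. For fixed $k$, $c$ and $\varepsilon$, the work outside the calls is then nearly linear in $mn$. The dependence on $c$ disappears on complete matrices if a few 0's may be covered (Theorem 2).

We also show that superpolynomial work is needed for any constant ratio above $1-\frac1e$, unless P = NP (Theorems 3 and 4). Such hardness was known for other restricted set systems (Cohen-Addad, Karthik, and Lee 2021; Bhore, Chan, and Manurangsi 2026). The difficulty here is that a reduction cannot prescribe the available sets, since every rectangle without a 0 may be used.

Section 2 fixes the notation. Section 3 presents the algorithms, and Section 4 proves the lower bounds.

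## 2 Definitions

Let $X\in\{0,1,null\}^{m\times n}$, with $m,n\ge2$ and at least one entry equal to 1. We write $\nu$ for the number of $null$ (missing) entries, and call $X$ *complete* if $\nu=0$. For a set $S$ of positions, $|S|$ is its size and $|S|_1$ is the number of 1's of $X$ in it. Throughout, $0<\varepsilon\le\frac12$.

**Definition 1.** *A* rectangle *is a set $I\times J\subseteq[m]\times[n]$, and a* block *is a rectangle containing no 0. A* $k$-undercover *is a union of at most $k$ blocks. We denote by $\mathrm{opt}$ the largest number of 1's in a $k$-undercover.*

The row sets and column sets of the blocks give the two factors of the Boolean product.

For a set $W$ of positions, $X-W$ is obtained by replacing the 1's in $W$ by $null$. A *call* computes an optimal 1-undercover of some $X-W$, that is, a block $G$ maximizing $|G\setminus W|_1$. This is the subroutine used by OptiBlock. Our running times exclude the time spent inside calls.

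**Definition 2.** *A* contranominal scale *of size $s$ consists of rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ such that $X_{i_a,j_b}=0$ exactly when $a=b$. We denote by $c$ the largest such size, with $c=1$ if $X$ has no 0.*

For a set $I$ of rows, let $I^\uparrow$ be the set of columns having no 0 in these rows. Define $J^\downarrow$ symmetrically for a set $J$ of columns. Sets of the form $J^\downarrow$ or $I^\uparrow$ are *closed*, and $I^{\uparrow\downarrow}$ is the smallest closed set containing $I$. Every block lies in a maximal block $I\times J$, for which $I=J^\downarrow$ and $J=I^\uparrow$. A *trace* on a set $Y$ of rows is the intersection of $Y$ with a closed set of rows. The following fact is known (Albano and Chornomaz 2017).

**Proposition 1.** *For $s\ge c$, a set of at most $s$ rows has at most $(es/c)^c$ traces.*

*Proof.* Suppose that the closed sets shatter $\{i_1,\dots,i_r\}$. For each $a$, some $J^\downarrow$ contains all these rows except $i_a$. A column $j_a\in J$ then has a 0 in row $i_a$ and in none of the other $r-1$ rows. Hence $r\le c$, and the bound is Sauer's lemma (Sauer 1972). □

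The parameter $c$ also governs the cost of a call. If $c$ is bounded, all closed sets can be listed in polynomial time. In the other direction, take a contranominal scale in a complete matrix, and mask all 1's except the positions $(i_a,j_b)$ given by the arcs of a digraph. One call then computes a maximum directed cut of that digraph. So on a class of complete matrices closed under submatrices and permutations, calls take polynomial time exactly when $c$ is bounded, unless P = NP.

## 3 Near-Optimal Undercover Factorization

The main observation is that, once a block is known, all blocks that overlap it noticeably can be approximated without the solver. The calls can therefore be spent on other parts of the matrix.

### 3.1 Approximating Closed Sets

We first approximate closed sets from inside. The proof is the standard halving construction of Chazelle and Matoušek (1996), included to make the dependence on $c$ explicit.

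**Proposition 2.** *Given a nonempty set $Z$ of rows and $0<\theta\le\frac12$, one can compute a list $\mathrm{Net}(Z,\theta)$ of $\theta^{-O(c)}$ closed sets such that every closed set $I$ of rows contains a member $I'$ with $|(I\setminus I')\cap Z|\le\theta|Z|$. The computation is deterministic, takes time $(\theta^{-1}\log mn)^{O(c)}mn$, and does not need the value of $c$. The same holds for columns.*

*Proof.* The traces on a set of rows can be listed by starting with the trace of $[m]$ and, for each column $j$ in turn, adding the intersections of the current traces with $\{j\}^\downarrow$. We run the construction below for $d=1,2,\dots$, moving to the next $d$ as soon as a group of size $s$ has more than $(es/d)^d$ traces. By Proposition 1, some $d\le c$ succeeds.

To *halve* a group of even size $s\ge d$, pair its elements and keep a random element of each pair. By Hoeffding's inequality, the density of a given trace changes by more than $2(d/s)^{1/4}$ with probability at most $2e^{-4\sqrt{sd}}$. Since $(es/d)^d\le e^{2\sqrt{sd}}$, the expected number of traces for which this happens is below 1. Its conditional expectations are sums of binomial tails, so we can deterministically choose a half for which it never happens.

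Pad $Z$ to size $2^a<2|Z|$ with dummy rows that belong to no closed set. Let $s_0$ and $s_1$ be the least powers of two with $s_0\ge d(128/\theta)^4$ and $s_1\ge d(16a/\theta)^4$. Start with the padded set as $Y$. While $|Y|>s_0$, cut $Y$ into groups of size $\min(|Y|,s_1)$ and halve each group. There are at most $a$ rounds, so the density of any closed set changes in total by at most
$$2a(d/s_1)^{1/4}+\sum_{i\ge1}2\big(d/(2^is_0)\big)^{1/4}\le\frac\theta8+\frac\theta8 .$$

Output $T^{\uparrow\downarrow}$ for every trace $T$ on the final $Y$. Since $|Y|\le2c(128/\theta)^4$, there are $\theta^{-O(c)}$ outputs. For a closed set $I$, the output $I'=(I\cap Y)^{\uparrow\downarrow}$ is contained in $I$ and has the same trace on $Y$. Their densities in the padded set thus differ by at most $\theta/2$, which gives $|(I\setminus I')\cap Z|\le\theta|Z|$.

For each $d$ there are $O(m)$ groups, each processed in time $(\theta^{-1}\log mn)^{O(c)}n$. Each output costs $O(mn)$. □

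### 3.2 Exploring Around a Block

We state what we need from an exploration procedure separately, because Section 3.4 uses a second one.

**Definition 3.** *Let $\Delta>0$. A list of rectangles is a* $\Delta$-exploration *of a rectangle $P$ if, for every block $O$ with $|O\cap P|\ge\Delta$, it contains a rectangle $P'$ with $|O\setminus P'|\le\Delta$.*

Note that $P'$ must approximate all of $O$, including the part outside $P$. Algorithm 1 first recovers some columns of $O$ inside $P$. Few rows are compatible with these columns, since otherwise they would form too large a block. The rows of $O$ can then be recovered among them.

**Algorithm 1: Explore**

**Input:** A block $P=R\times C$, an upper bound $M$ on the size of every block, and $0<\Delta\le M$.

1. Set $\delta\leftarrow\Delta/M$.
2. For all $J'\in\mathrm{Net}(C,\delta/2)$ and all $I'\in\mathrm{Net}(J'^{\downarrow},\delta^2/2)$, output the block $I'\times I'^{\uparrow}$.

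Here $\mathrm{Net}$ returns the empty list on the empty set.

**Proposition 3.** *Algorithm 1 returns a $\Delta$-exploration of $P$ consisting of $\delta^{-O(c)}$ blocks, in time $(\delta^{-1}\log mn)^{O(c)}mn$.*

*Proof.* The size and time bounds follow from Proposition 2. It suffices to consider a maximal block $O=I\times J$ with $|I\cap R|\,|J\cap C|\ge\delta M$. Since $|R||C|\le M$, we have $|J\cap C|\ge\delta|C|$. The first list therefore contains some $J'\subseteq J$ with
$$|J'|\ge|J\cap C|-\frac\delta2|C|\ge\frac12|J\cap C|\ge\frac{\delta M}{2|I|}.$$
The set $Z=J'^{\downarrow}$ contains $I$. As $Z\times J'$ is a block, $|Z|\le M/|J'|\le2|I|/\delta$. The second list therefore contains some $I'\subseteq I$ with $|I\setminus I'|\le\delta^2|Z|/2\le\delta|I|$. Since $I'^{\uparrow}\supseteq J$, the block $I'\times I'^\uparrow$ misses at most $\delta|I||J|\le\Delta$ positions of $O$. □

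### 3.3 Algorithm with k Calls

Algorithm 2 explores two levels around each answer of the solver. Before the next call, it masks many of the discovered rectangles greedily. The set $W$ always denotes the union of the current family $\mathcal W$.

**Algorithm 2: Candidates**

**Input:** A matrix $X$, an integer $k$, and $\varepsilon$.

1. Set $K\leftarrow\lceil2k/\varepsilon\rceil$, $\mathcal L\leftarrow\emptyset$ and $\mathcal W\leftarrow\emptyset$.
2. For $t=1,\dots,k$:
   - (a) Make a call on $X-W$, and add its answer $G_t$ to $\mathcal L$ and to $\mathcal W$. If $t=1$, set $g\leftarrow|G_1|_1$ and $\Delta\leftarrow\varepsilon g/(2k^2(K+4))$.
   - (b) For all $P\in\mathrm{Explore}(G_t)$, add the members of $\mathrm{Explore}(P)$ to $\mathcal L$.
   - (c) Repeat $K$ times: add to $\mathcal W$ a member $P$ of $\mathcal L$ maximizing $|P\setminus W|_1$.
3. For all $P\in\mathcal W$, add the members of $\mathrm{Explore}(P)$ to $\mathcal L$.
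4. Return $\mathcal L$.

Note that $g\le\mathrm{opt}\le kg$. Our analysis separates the optimal blocks that overlap the greedy ones from those that can be exchanged. This distinction is common in parameterized coverage algorithms, for example in Jain et al. (2023). The second level of exploration is what makes $k$ calls enough.

**Proposition 4.** *If every use of $\mathrm{Explore}$ returns a $\Delta$-exploration, then some family of at most $k$ members of $\mathcal L$ covers at least $(1-\varepsilon)\mathrm{opt}$ ones.*

*Proof.* Let $W$ be the final mask and $W_t\subseteq W$ the mask of call $t$. Let $\tau$ be the maximum of $|O\setminus W|_1$ over all blocks $O$. Since the calls are exact,
$$|G_t\setminus W_t|_1\ge\tau\qquad\text{for all }t.\tag{1}$$

Fix an optimal solution $O_1,\dots,O_k$. Call $O_\ell$ *near* if it meets some member of $\mathcal W$ in at least $\Delta$ positions, and *far* otherwise. Let $r$ be the number of far blocks and $Y$ the union of the near ones. A far block has at most $|\mathcal W|\Delta\le k(K+1)\Delta$ positions in $W$, so
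$$\mathrm{opt}\le|Y|_1+r\tau+k^2(K+1)\Delta.\tag{2}$$

We claim that there are pairwise disjoint sets $D_1,\dots,D_r$, each contained in a member of $\mathcal L$, such that
$$|D_i|_1\ge\tau-\Delta\quad\text{for all }i,\qquad\sum_i|D_i\cap Y|_1\le2k^2\Delta+\frac\varepsilon2\mathrm{opt}.\tag{3}$$

*Case 1: no block meets $G_t$ in at least $2\Delta$ positions for two different indices $t$.* Each of the $k-r$ near blocks does so for at most one index. Hence there are $r$ indices $t$ with $|G_t\cap Y|\le2k\Delta$. The corresponding sets $G_t\setminus W_t$ are disjoint, because $G_s\subseteq W_t$ for $s<t$. They satisfy (3) by (1).

*Case 2: some block $O$ meets both $G_s$ and $G_t$ in at least $2\Delta$ positions, with $s<t$.* Some $P\in\mathrm{Explore}(G_s)$ has $|O\setminus P|\le\Delta$, and hence $|P\cap G_t|\ge\Delta$. Since $G_t$ is a block, some $P'\in\mathrm{Explore}(P)$ has $|G_t\setminus P'|\le\Delta$.

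Throughout step (c) of round $s$, the rectangle $P'$ is in $\mathcal L$ and the current mask is contained in $W_t$. By (1), each of the $K$ repetitions therefore adds to the mask at least $|P'\setminus W_t|_1\ge\tau-\Delta$ new 1's. These $K$ sets of new 1's are disjoint. The $r$ of them that meet $Y$ least contain in total at most $(r/K)|Y|_1\le\frac\varepsilon2\mathrm{opt}$ ones of $Y$. This proves the claim.

By step 3, each near block is contained in a member of $\mathcal L$ up to $\Delta$ positions. Choose these $k-r$ members, together with $r$ members containing the sets $D_i$. By (3) and (2), the number of 1's they cover is at least
$$|Y|_1+r\tau-k\Delta-2k^2\Delta-\frac\varepsilon2\mathrm{opt}\ \ge\ \Big(1-\frac\varepsilon2\Big)\mathrm{opt}-k^2(K+4)\Delta\ \ge\ (1-\varepsilon)\mathrm{opt}.\qquad\square$$

**Theorem 1.** *Let $\kappa=(k/\varepsilon)(1+\nu/\mathrm{opt})$, so that $\kappa=k/\varepsilon$ for a complete matrix. With $k$ calls and deterministic time $(\kappa\log mn)^{O(c)}mn$, one can compute $\kappa^{O(c)}$ blocks, at most $k$ of which cover at least $(1-\varepsilon)\mathrm{opt}$ ones. Consequently, $k$ calls and time*
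$$\kappa^{O(ck)}(\log mn)^{O(c)}\,mn$$
*give a $(1-\varepsilon)$-approximation for the $k$-undercover problem.*

*Proof.* A block contains at most $g$ ones and at most $\nu$ missing entries. We may therefore run Algorithm 2 with Algorithm 1 and $M=g+\nu$. Since $g\ge\mathrm{opt}/k$, we have $1/\delta=M/\Delta\le\kappa^{O(1)}$.

By Proposition 3, all members of $\mathcal L$ are blocks, and each exploration has size at most $E=\kappa^{O(c)}$. The algorithm performs at most $k+kE+k(K+1)$ explorations and $kK$ scans of $\mathcal L$. This gives the first size and time bounds, and Proposition 4 gives the guarantee. Trying all families of at most $k$ members of $\mathcal L$ takes time $\kappa^{O(ck)}mn$. □

### 3.4 Allowing a Few Covered Zeros

When $c$ is close to $\min(m,n)$, Theorem 1 is no faster than exhaustive search. For complete matrices, we can remove $c$ from the bound by slightly relaxing the undercover constraint. We use a fingerprint argument in the style of Kleitman and Winston (1982).

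**Theorem 2.** *For every complete matrix, $k$ calls and deterministic time $(mn)^{O(k^3\varepsilon^{-1}\log(k/\varepsilon))}$ suffice to find at most $k$ rectangles that cover at least $(1-\varepsilon)\mathrm{opt}$ ones and at most $\varepsilon\cdot\mathrm{opt}$ zeros.*

*Proof.* We run Algorithm 2 with a different exploration. Put
$$M=(2k+2)g,\qquad\zeta=\frac{\varepsilon}{k(2k+2)},\qquad\delta=\frac\Delta M,\qquad b=\lceil\zeta^{-1}\ln(1/\delta)\rceil.$$
The operation $\mathrm{Grow}(R\times C)$ tries every set $F$ of at most $b$ rows for which $C'=C\cap F^\uparrow$ is nonempty. It outputs $R'\times C'$, where $R'$ consists of all rows of $X$ with at most $\zeta|C'|$ zeros in $C'$. To explore $P$, apply $\mathrm{Grow}$ to $P$, and then apply $\mathrm{Grow}$ to each output with the roles of rows and columns exchanged.

Suppose that some application produces a rectangle of size greater than $M$. By symmetry, assume that each of its rows has at most a fraction $\zeta\le\frac12$ of zeros. A row of $X$ has at most $g$ ones, so the rectangle has at most $2g$ columns. Delete rows one at a time until its size is at most $M$. Its size still exceeds $2kg$, so it contains more than $kg\ge\mathrm{opt}$ ones and at most $\zeta M\le\varepsilon g$ zeros. We stop and return it.

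Otherwise, all rectangles encountered have size at most $M$. Let a block $I\times J$ meet such a rectangle $R\times C$ in at least $\delta M$ positions. As before, $|J\cap C|\ge\delta|C|$. Start with $F=\emptyset$, and as long as some row of $I$ has more than $\zeta|C'|$ zeros in $C'$, add it to $F$. Each addition multiplies $|C'|$ by less than $1-\zeta$ and preserves $J\cap C\subseteq C'$. There are thus at most $b$ additions, and some output satisfies $I\subseteq R'$ and $J\cap C\subseteq C'$.

This output again meets $I\times J$ in at least $\delta M$ positions. The same argument, transposed, gives an output $R''\times C''$ with $J\subseteq C''$ and $I=I\cap R'\subseteq R''$. We therefore have a $\Delta$-exploration, and Proposition 4 applies. Any $k$ members of $\mathcal L$ contain at most $k\zeta M=\varepsilon g$ zeros. Finally, $|\mathcal L|=(mn)^{O(b)}$, so we can try all families of at most $k$ members within the stated time. □

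The number of wrong entries in this factorization exceeds that of an optimal undercover by at most $2\varepsilon\cdot\mathrm{opt}$. The corresponding guarantee for OptiBlock is $(1-\frac1k)^k\,\mathrm{opt}$.

## 4 Limits of Polynomial-Time Undercover Factorization

We now show that bounding only one of $c$ and $k$ does not suffice for a polynomial-time ratio of $1-\frac1e+\eta$ with a fixed $\eta>0$. On the matrices we construct, calls can be answered in polynomial time, so free calls do not help.

### 4.1 A Hard Family of Rectangles

We use the following construction of Feige (1998, Section 5). It starts from a formula in which each clause has three distinct variables and each variable occurs in five clauses. Its parameters are integers $\ell,q$ and words $w_1,\dots,w_q\in\{0,1\}^\ell$.

- The universe $U$ consists of the triples $(\mathbf C,\mathbf v,z)$. Here $\mathbf C$ is a sequence of $\ell$ clauses, $v_j$ is a variable of $C_j$, and $z$ is a function from $\{0,1\}^\ell$ to $[q]$.
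- A *group* is a pair $(i,\mathbf Q)$ with $i\in[q]$, where $Q_j$ is a clause if $w_i(j)=1$ and a variable otherwise. Let $k_0$ be the number of groups, and note that $k_0\le|U|$.
- An *answer* $a$ for this group gives, separately for each $j$, a satisfying assignment of the clause $Q_j$ or a value of the variable $Q_j$.
- The group has one set for each answer $a$. This set consists of the triples with $C_j=Q_j$ when $w_i(j)=1$, with $v_j=Q_j$ when $w_i(j)=0$, and with $z(a(\mathbf v))=i$. Here $a(\mathbf v)$ lists the values given by $a$ to $v_1,\dots,v_\ell$.

Feige proves that for every $\eta>0$ there are constant parameters for which it is NP-hard to distinguish the following cases.

- **Yes:** some choice of one set from each group covers $U$.
- **No:** any $k_0$ sets cover at most $(1-\frac1e+\eta)|U|$ elements.

Place $(\mathbf C,\mathbf v,z)$ in row $(\mathbf v,z)$ and column $\mathbf C$ of a grid. Within a set, one of $C_j$ and $v_j$ is fixed for each $j$, so the requirement that $v_j$ occur in $C_j$ constrains only the other. Hence every set is a rectangle of the grid. Moreover, for a constant $D$, each set uses at most $D$ rows and $D$ columns, and each row or column is used by at most $D$ sets.

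Let $\mathrm{cov}$ be the largest number of elements covered by $k_0$ sets. The next fact is the pipage rounding argument of Ageev and Sviridenko (2004).

**Proposition 5.** *If $\xi_S\in[0,1]$ for each set $S$ and $\sum_S\xi_S\le k_0$, then*
$$\Phi(\xi):=\sum_{u\in U}\Big(1-\prod_{S\ni u}(1-\xi_S)\Big)\le\mathrm{cov}.$$

*Proof.* The function $\Phi$ is convex along any direction that transfers mass between two coordinates. Given two fractional coordinates, we can thus make one of them integral without changing the sum or decreasing $\Phi$. Repeat this, and round up the last fractional coordinate if there is one. The result selects at most $k_0$ sets. □

### 4.2 Complete Sparse Matrices

Writing 1's on these rectangles would create unwanted blocks. We therefore replace each row and column by many copies, in such a way that every block essentially lies inside an intended one.

Fix $\gamma=1/\Gamma$ for an integer $\Gamma\ge2$, and a large odd prime $p$. Consider the following experiment for a grid row. Independently for each set $S$ using that row, choose a uniformly random line $L_S$ of $\mathbb F_p^2$ with slope in $\{1,\dots,\frac{p-1}2\}$. The pairs $(S,\pi)$ with $\pi\in L_S$ are the *keys* of the outcome. Mark each key as *erased*, independently with probability $\gamma$.

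Replace the grid row by $N=(\frac{p(p-1)}2\Gamma^p)^D$ copies that realize this distribution exactly. Do the same for each grid column, with slopes in $\{\frac{p+1}2,\dots,p-1\}$. Let $\sigma(x)$ be the set of keys of a copy $x$, erased or not. Set $X_{x,y}=1$ if $x$ and $y$ share a key that is erased in neither, and $X_{x,y}=0$ otherwise.

The construction has two properties.

- **(A)** Among the copies of a grid row or column, a fraction at most $1/p$ have a given key, and a fraction at most $3/p^2$ have two given distinct keys.
- **(B)** If $(x,y)$ lies over the grid cell $u$, then $\sigma(x)\cap\sigma(y)$ consists of exactly one key $(S,\pi_S)$ for each set $S\ni u$. For a uniformly random $(x,y)$ over $u$, the points $\pi_S$ are independent and uniform in $\mathbb F_p^2$.

For a key $\lambda$, let $B_\lambda=\{(x,y):\lambda\in\sigma(x)\cap\sigma(y)\}$.

**Proposition 6.** *Every block of $X$ has all but $O(N^2p^{-3}\log^3p)$ of its positions in a single $B_\lambda$. The implied constant depends only on $D$ and $\gamma$.*

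*Proof.* Let $I\times J$ be a nonempty block. It lies over at most $D^2$ grid rows and $D^2$ grid columns. The *density* of a set of rows is the largest fraction it contains of the copies of one grid row, and similarly for columns. A subrectangle of $I\times J$ whose sides have densities $\alpha$ and $\beta$ has at most $D^4N^2\alpha\beta$ positions.

Put $t=\lceil3\gamma^{-D}\ln p\rceil$ and $h=tD$. For $x\in I$, the sets $\sigma(x)\cap\sigma(y)$ with $y\in J$ are nonempty and have size at most $D$. Call $x$ *exceptional* if $t$ of them are pairwise disjoint. None of these $t$ sets is entirely erased in $x$, because $x\in I$. Conditioned on $\sigma(x)$, this event has probability at most $(1-\gamma^D)^t\le p^{-3}$. The exceptional rows thus have density at most $p^{-3}$, and the same holds for columns. Deleting them loses at most $2D^4N^2p^{-3}$ positions. Let $I'\times J'$ be what remains, and assume that it is nonempty.

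For $x\in I'$, let $H(x)$ be the union of a maximal disjoint family of the sets $\sigma(x)\cap\sigma(y)$. It has at most $h$ keys and meets $\sigma(y)$ for every $y\in J$. Define $H(y)$ symmetrically for $y\in J'$. By (A), both $I'$ and $J'$ have density at most $h/p$.

If one key $\lambda$ belongs to all members of $I'$ and $J'$, then $I'\times J'\subseteq B_\lambda$ and we are done. Otherwise, fix $x_0\in I'$. The sets $J_\lambda=\{y\in J':\lambda\in\sigma(y)\}$ with $\lambda\in H(x_0)$ cover $J'$. For each such $\lambda$ there are two possibilities.

- Some $x\in I'$ lacks $\lambda$. Then every member of $J_\lambda$ has both $\lambda$ and a different key from $H(x)$, so $J_\lambda$ has density at most $3h/p^2$.
- All members of $I'$ have $\lambda$, and hence some $y\in J'$ lacks it. Then every member of $I'$ has both $\lambda$ and a different key from $H(y)$, so $I'$ has density at most $3h/p^2$.

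In both cases $|I'\times J_\lambda|\le3D^4N^2h^2/p^3$. Summing over $\lambda$ gives $|I'\times J'|\le3D^4N^2h^3/p^3$, so the whole block fits in the error term. □

**Theorem 3.** *For every $\eta>0$ there is a constant $D_0$ such that approximating the $k$-undercover problem within $1-\frac1e+\eta$ is NP-hard on complete matrices with at most $D_0$ ones in each row and column, $k$ being part of the input. On these matrices, $c\le D_0+1$ and every call can be answered in polynomial time.*

*Proof.* Take the matrix above, which has at most $D_0=D^2N$ ones in each row and column, and let $k=k_0p^2$.

For each key, the rows and columns having it unerased form a block. Take these blocks for all $p^2$ keys of each set in a best family of $k_0$ sets. By (B), they cover a fraction at least $(1-\gamma)^2$ of the positions over each covered cell. Hence $\mathrm{opt}\ge(1-\gamma)^2N^2\,\mathrm{cov}$.

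Conversely, choose the constant $p$ so large that the error in Proposition 6 is at most $\gamma N^2/p^2$. Up to $\gamma k_0N^2$ positions, any $k$ blocks then lie in $\bigcup_{\lambda\in\Lambda}B_\lambda$ for a set $\Lambda$ of at most $k$ keys. Put $\xi_S=|\{\pi:(S,\pi)\in\Lambda\}|/p^2$, so that $\sum_S\xi_S\le k_0$. By (B), this union has $N^2\Phi(\xi)$ positions. Proposition 5 gives $\mathrm{opt}\le N^2(\mathrm{cov}+\gamma|U|)$.

Thus $\mathrm{opt}/(N^2|U|)$ is at least $(1-\gamma)^2$ in the Yes case and at most $1-\frac1e+\eta+\gamma$ in the No case. Since $\gamma$ and $\eta$ are arbitrarily small constants, the hardness follows.

Finally, each row of a contranominal scale of size $c$ contains $c-1$ ones, so $c\le D_0+1$. To answer a call, try the block $J^\downarrow\times J$ for every row and every subset $J$ of the columns in which that row has a 1. □

### 4.3 Constant Rank with Missing Entries

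With missing entries, a single block can encode a choice for all the groups at once.

**Theorem 4.** *For every $\eta>0$ there is a constant $k$ such that, unless P = NP, no deterministic polynomial-time algorithm with free calls approximates the $k$-undercover problem within $1-\frac1e+\eta$ on matrices with missing entries.*

*Proof.* Each set of Section 4.1 meets a bounded number of others. We can thus give the sets *types* in $[f]$, with $f$ constant, so that distinct intersecting sets have different types. Let the constant $D'$ bound the size of the union of a group, and fix an integer $\rho\ge\max(f/\eta^2,D'/\eta)$.

For a large constant $k$ there is a family $\mathcal T\subseteq[k]^f$ of at least $\rho k$ tuples with the following properties.

1. No tuple repeats a value, no two tuples share two values, and no three tuples pairwise share three distinct values.
2. For all $Z_1,\dots,Z_f\subseteq[k]$, the fraction of tuples $E$ with $E_s\notin Z_s$ for every $s$ is at least $\prod_s(1-|Z_s|/k)-\eta$.

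Indeed, draw $2\rho k$ tuples independently and uniformly. By Hoeffding's inequality, property 2 with $\eta/2$ in place of $\eta$ fails with probability at most $2^{fk}e^{-\rho\eta^2k}$, which tends to 0. The expected number of configurations violating property 1 is bounded independently of $k$. Deleting their tuples from a suitable outcome gives $\mathcal T$.

Consider the vertex set $U\times\mathcal T$. When $a=E_s$, let $S(u,E,a)$ be the set of type $s$ containing $u$, if there is one. Two distinct vertices $(u,E)$ and $(u',E')$ are adjacent if $E=E'$. They are also adjacent if $E\ne E'$ share a value $a$ for which $S(u,E,a)$ and $S(u',E',a)$ both exist and are either equal or in different groups. Let $X$ have 1 on the diagonal, $null$ at adjacent pairs, and 0 elsewhere. The sets of 1's covered by single blocks are exactly the cliques.

By property 1, a clique either uses a single tuple, or all its tuples contain a common value $a$. In the second case, $S(u,E,a)$ exists for all its vertices. For each $a$, divide the vertices for which $S(u,E,a)$ exists into *classes* according to the group of this set. Classes have bounded size, and vertices of different classes are adjacent. A call can therefore be answered in polynomial time, by trying each single tuple and each $a$, and searching each class exhaustively.

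In the Yes case, for each $a\in[k]$ the vertices whose set $S(u,E,a)$ belongs to the cover form a clique. These $k$ cliques contain every vertex, so $\mathrm{opt}=|\mathcal T||U|$.

In the No case, consider any $k$ cliques. A clique using a single tuple has at most $|U|$ vertices. For any other clique, with common value $a$, consider its vertices in one class. If they use a single tuple, there are at most $D'$ of them. Otherwise, adjacency forces them all to have the same set $S=S(u,E,a)$, and we put $a$ into a set $Z_S$.

Each clique does this at most once per group, so $\sum_S|Z_S|/k\le k_0$. Apart from at most $kD'|U|\le\eta|\mathcal T||U|$ vertices, every covered vertex $(u,E)$ has $E_{\mathrm{type}(S)}\in Z_S$ for some $S\ni u$. Property 2 and Proposition 5 give
$$\mathrm{opt}\le|\mathcal T|\,(\mathrm{cov}+2\eta|U|)\le\Big(1-\frac1e+3\eta\Big)|\mathcal T||U|.$$
Replacing $\eta$ by $\eta/4$ completes the proof. □

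## 5 Conclusion

We have studied how well a $k$-undercover can be approximated with an exact rank-one solver.

Our first contribution raises the ratio obtained from $k$ calls from $1-\frac1e$ to $1-\varepsilon$. On complete matrices, the remaining work is nearly linear for fixed $k$, $c$ and $\varepsilon$. If $\varepsilon\cdot\mathrm{opt}$ zeros may be covered, it is polynomial for fixed $k$ and $\varepsilon$, whatever the value of $c$. These are worst-case bounds, and we have not evaluated the algorithms experimentally.

Our second contribution shows that, unless P = NP, the constant $1-\frac1e$ is optimal when the remaining work must be polynomial, even on complete sparse matrices. Theorem 4 relies on missing entries, so one case remains open: complete matrices with fixed $k$ and unbounded $c$. We do not know whether polynomial time with free calls achieves $1-\varepsilon$ there without covering any 0.

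## References

Ageev, A. A.; and Sviridenko, M. I. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3).

Albano, A.; and Chornomaz, B. 2017. Why concept lattices are large: Extremal theory for generators, concepts, and VC-dimension. *International Journal of General Systems*, 46(5).

Avellaneda, F.; and Villemaire, R. 2022. Undercover Boolean matrix factorization with MaxSAT. In *AAAI*.

Badanidiyuru, A.; Kleinberg, R.; and Lee, H. 2012. Approximating low-dimensional coverage problems. In *SoCG*.

Belohlavek, R.; and Trnecka, M. 2015. From-below approximations in Boolean matrix factorization: Geometry and new algorithm. *Journal of Computer and System Sciences*, 81(8).

Bhore, S.; Chan, T. M.; and Manurangsi, P. 2026. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Chazelle, B.; and Matoušek, J. 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21(3).

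Cohen-Addad, V.; Karthik C. S.; and Lee, E. 2021. On approximability of clustering problems without candidate centers. In *SODA*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Fomin, F. V.; Golovach, P. A.; Lokshtanov, D.; Panolan, F.; and Saurabh, S. 2018. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156.

Geerts, F.; Goethals, B.; and Mielikäinen, T. 2004. Tiling databases. In *Discovery Science*.

Jain, P.; Kanesh, L.; Panolan, F.; Saha, S.; Sahu, A.; Saurabh, S.; and Upasana, A. 2023. Parameterized approximation scheme for biclique-free Max k-Weight SAT and Max Coverage. In *SODA*.

Kleitman, D. J.; and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2).

Kundu, M.; Saha, S.; Saurabh, S.; and Upasana, A. 2026. Fixed budget vs. covering target: The partial set cover boundary for bounded VC-dimension. arXiv:2608.03801.

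Peeters, R. 2003. The maximum edge biclique problem is NP-complete. *Discrete Applied Mathematics*, 131(3).

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1).

Vaidya, J.; Atluri, V.; and Guo, Q. 2007. The role mining problem: Finding a minimal descriptive set of roles. In *SACMAT*.
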